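# IMPLEMENTATION-INVARIANT INTERVENTIONS AND PROBE IDENTIFIABILITY IN NETWORKS WITH EXPONENTIAL GATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two networks can compute the same function with no symmetry relating their hidden states. We ask which internal measurements must nevertheless agree. We consider all networks built from exponential and error-function gates joined by analytic algebraic maps. These include Transformers with softmax, normalization, and SiLU or GELU units, but not ReLU networks. Two networks are equivalent if they agree on an open set of continuous inputs. We classify the continuous intervention rules that, applied at the input of every gate, give the same output on all equivalent networks. Apart from rules that do nothing, they are exactly the affine combinations of a gate's current input and its values on reference inputs. Applied in this way, difference-in-means steering, activation patching, and mean ablation are determined by behavior, whereas zero ablation, rescaling, and clipping are not. It follows that probes assembled from backpropagated gradients have the same centered scores in every equivalent network. For networks with exponential gates only, we prove the converse: no other score, up to a constant, is linearly decodable from the gate inputs of every equivalent network. For GPT-2-type and LLaMA-type decoders on soft prompts, read at all positions, explicit nondegeneracy conditions make every affine score of the gate inputs identifiable in this sense. The competing network may have any weights, width, depth, and wiring.

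## 1 INTRODUCTION

Hidden representations are studied by reading them with probes and by changing them. Common changes include activation patching (Vig et al., 2020), mean ablation (Wang et al., 2023), and difference-in-means steering (Rimsky et al., 2024). A finding obtained this way may describe the function being computed, or only one implementation of it. Anonymous (2027) formalizes the distinction for probes: a target is identifiable when it is constant on an observational fibre. That work shows that invariance under known symmetries is insufficient, since a fibre may be larger than an orbit. It leaves the behavioral fibres of Transformers unclassified, and it transports a probe only when a coordinate change is given.

We work on the entire behavioral fibre, allowing the architecture to vary over all *gate networks* with continuous inputs (Definition 1). Theorem 1 classifies the continuous gatewise interventions whose outcome is constant on every fibre. For example, let two equivalent networks each compute their own difference-in-means vector from the same two datasets and add it at all their gates. The steered networks are again equivalent, at every steering strength, even if their depths differ.

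Differentiating this identity transports probes between networks without aligning them. For exponential networks, Theorem 2 shows that this transport reaches exactly the identifiable scores. A property quantified over all implementations therefore has a certificate consisting of finitely many backward passes through one of them. Theorem 3 shows that in a nondegenerate decoder every affine gate score has such a certificate. Section 6 treats finite samples, approximate agreement with bounded weights, and long hard-token sequences for decoders without positional encodings.

**Relation to prior theory.** Roeder et al. (2021) and Lee & Kondor (2026) compare different architectures at the final hidden layer. Fefferman (1994) and Vlačić & Bölcskei (2021) identify the hidden units of tanh networks among other tanh networks. The closest Transformer result is due to Konda (2026), who determines the weights of a generic LLaMA-style decoder from its function on soft tokens. Under further conditions, its sublayers are also determined against competitors with more heads or neurons. There, both models share their depth, residual dimension, and block design, and biases, GELU, and LayerNorm are excluded. We remove these restrictions, and identify interventions and probe scores rather than weights.

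Implementation invariance was proposed as an axiom for input attributions by Sundararajan et al. (2017). Our main tool is the differential-form method of Ax (1971) and Rosenlicht (1976). That algebraic relations among exponentials come from rational relations among exponents is classical (Ax, 1971; Risch, 1979), as is rescaling exponentials in differential Galois theory. Konda (2026) also treats exponentials as independent coordinates. Our minimal network is analogous to the hull in the model theory of exponential fields (Kirby, 2010). The contributions here are the classification of interventions, the gradient characterization of identifiable probes, and its verification for decoders.

Proofs appear in the appendices.

## 2 GATE NETWORKS AND BEHAVIORAL FIBRES

A *Nash function* on a product of open intervals is a real-analytic function $\phi$ satisfying a nonzero polynomial equation $P(z,\phi(z))=0$. Nash functions are closed under arithmetic, composition, and differentiation, wherever these are defined. The zeros of a nonzero Nash function lie in the zero set of a nonzero polynomial (Bochnak et al., 1998).

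**Definition 1 (Gate network).** *A gate network $N$ on $\mathbb R^n$ consists of gates $\rho_1,\dots,\rho_m\in\{\exp,\operatorname{erf}\}$ and Nash wiring maps $\phi_1,\dots,\phi_m,\phi$. It computes*

$$u_j(x)=\phi_j(x,y_1(x),\dots,y_{j-1}(x)),\qquad y_j(x)=\rho_j(u_j(x)),\qquad f_N(x)=\phi(x,y(x)).$$

*The wiring maps are defined for all $x\in\mathbb R^n$ and all $y_i$ in the range of $\rho_i$. The map $\phi$ may be vector-valued. The function $u_j$ is the profile of gate $j$. The network is exponential if every gate is $\exp$.*

**Example 1 (Standard layers).** Linear maps, products, skip connections, rotary encodings, and LayerNorm or RMSNorm with $\varepsilon>0$ are wiring. The sigmoid $\sigma$, tanh, and softmax are rational functions of exponential gates. SiLU is $z\sigma(z)$, and the GELU variant in GPT-2 is $z\sigma(\kappa(z))$ for an increasing odd cubic $\kappa$. Exact GELU uses one erf gate. Thus GPT-2 and LLaMA, on soft prompts of a fixed length, are exponential networks, and Pythia is a gate network. For language models we take logit differences as the output.

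**Definition 2 (Behavioral fibre).** *Two gate networks are equivalent if their outputs agree on a nonempty open subset of $\mathbb R^n$. By analyticity they then agree everywhere. A behavioral fibre is an equivalence class.*

For $b\in\mathbb R^m$, let $F_N(x,b)$ be the output when $b_j$ is added to the input of gate $j$ and all later values are recomputed. Put $J_N(x)=\partial_bF_N(x,0)$ and $u=(u_1,\dots,u_m)$.

**Remark 1 (Scope).** We read and intervene at gate inputs. In a unit $z\sigma(z)$ this means the argument of $\sigma$; the other factor belongs to the wiring. Some richness of the inputs is necessary, since on a finite input set every network is matched by a polynomial, which has no gates.

## 3 INTERVENTIONS DETERMINED BY BEHAVIOR

An intervention can be compared across architectures if it is specified without naming a neuron or a layer. We let it depend on the network input, on the value arriving at a gate, and on that gate's whole unperturbed profile. Give $C(\mathbb R^n)$ the topology of locally uniform convergence.

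**Definition 3 (Gatewise rule).** *A gatewise rule is a family of maps $\mathcal I_x:C(\mathbb R^n)\times\mathbb R\to\mathbb R$, indexed by $x\in\mathbb R^n$. The intervened pass at $x$ is*

$$z_j=\phi_j(x,\tilde y_1,\dots,\tilde y_{j-1}),\qquad \tilde y_j=\rho_j(\mathcal I_x(u_j,z_j)),\qquad f_N^{\mathcal I}(x)=\phi(x,\tilde y).$$

*The rule is implementation invariant if $f_N^{\mathcal I}=f_{N'}^{\mathcal I}$ for all equivalent gate networks $N,N'$. It is idle at $x$ if $\mathcal I_x(u,u(x))=u(x)$ for every $u\in C(\mathbb R^n)$.*

A rule that is idle at $x$ leaves every pass at $x$ unchanged.

**Theorem 1 (Classification of invariant interventions).**

*(i) Suppose every $\mathcal I_x$ is $\mathbb Q$-linear and satisfies $\mathcal I_x(c,c)=c$ for all real constants $c$. Then $\mathcal I$ is implementation invariant.*

*(ii) Suppose every $\mathcal I_x$ is continuous. Then $\mathcal I$ is implementation invariant iff, at each $x$, it is idle or has the form*

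$$\mathcal I_x(u,z)=\alpha_xz+\int u\,d\mu_x,\qquad \alpha_x+\mu_x(\mathbb R^n)=1,\tag{1}$$

*for a real number $\alpha_x$ and a compactly supported finite signed measure $\mu_x$.*

Table 1 applies the criterion. Means and standard deviations are taken over fixed finite datasets.

Table 1: Gatewise rules and their invariance.

| Rule | $\mathcal I_x(u,z)$ | Invariant |
|---|---|---|
| Difference-in-means steering | $z+t(\mathbb E_+u-\mathbb E_-u)$ | yes |
| Patching from $x'$, full or partial | $(1-t)z+t\,u(x')$ | yes |
| Mean ablation, full or partial | $(1-t)z+t\,\mathbb Eu$ | yes |
| Zero ablation or rescaling | $tz$, $t\ne1$ | no |
| Clipping | $\min(z,t)$ | no |
| Shift by a standard deviation | $z+\operatorname{sd}(u)$ | no |

The negative entries refer to the class of all gate networks. More rules may be invariant within one fixed architecture. The positive entries depend on the choice of gates, as the next example shows.

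**Example 2 (Failure for softplus).** Let $s(z)=\log(1+e^z)$. Then $s(s(x))=\log2+s(x-\log2)$. Treat $s$ as a gate and apply the rule $z+t(u(1)-u(0))$. The right side becomes $s(s(x+t))$. The left side becomes $s\big(s(x+t)+t(s(1)-s(0))\big)$. These differ whenever $t\neq0$.

Part (i) also covers interventions at selected gates. Let $B_N$ consist of those $b\in\mathbb R^m$ such that $q^\top b=0$ whenever $q\in\mathbb Q^m$ and $q^\top u$ is constant.

**Corollary 1 (Transfer of individual interventions).** *If $N$ and $N'$ are equivalent exponential networks, there is a rational matrix $A$ such that $F_{N'}(x,Ab)=F_N(x,b)$ for all $x\in\mathbb R^n$ and $b\in B_N$.*

If the profiles of $N$ satisfy no such rational relation, then $B_N=\mathbb R^m$. Since $b$ may be chosen separately for each $x$, every edit of any subset of the gate inputs of $N$ then has an exact counterpart in $N'$.

## 4 PROBE TRANSPORT WITHOUT A SYMMETRY

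The affine probes on the gate inputs of $N$ have scores in $\mathcal S(N)=\operatorname{span}_{\mathbb R}\{1,u_1,\dots,u_m\}$.

**Definition 4 (Identifiable score and label).** *A score $s:\mathbb R^n\to\mathbb R$ is identifiable from $f$ if $s\in\mathcal S(N)$ for every gate network $N$ computing $f$. A label $\beta:\mathbb R^n\to\{-1,0,1\}$ is identifiable from $f$ if every such $\mathcal S(N)$ contains a score with sign $\beta$.*

This definition allows the probe to be refitted in each network. Failure therefore means that some implementation has no exact affine probe for the target at its gates.

**Definition 5 (Gradient probe).** *A calibration list consists of finitely many inputs $x_i$ and output covectors $a_i$. Its gradient probe in $N$ is $w_N=\sum_iJ_N(x_i)^\top a_i$. Its centered score is $x'\mapsto w_N^\top(u(x')-u(0))$.*

**Corollary 2 (Gradient transport).** *For equivalent gate networks $N,N'$ and all inputs $x,x',x''$,*

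$$J_N(x)\,\big(u(x')-u(x'')\big)=J_{N'}(x)\,\big(u'(x')-u'(x'')\big).\tag{2}$$

*In particular, a calibration list has the same centered score in both networks.*

With $x''=x$, each side of Equation 2 is the attribution-patching estimate (Nanda, 2023) summed over all gates. If $u'=Au$ and $F_{N'}(x,Ab)=F_N(x,b)$ for an invertible $A$, then $w_{N'}=A^{-\top}w_N$. Gradient transport thus extends the covariant transport used by Anonymous (2027) to networks with no such coordinate change.

Let $\mathcal P(f)$ be the span of the constants and all centered gradient-probe scores. By Corollary 2 it depends only on $f$, and

$$\mathcal P(f)\subseteq\mathcal S(N)\quad\text{for every gate network }N\text{ computing }f.\tag{3}$$

**Theorem 2 (Exact probe criterion).** *Let $f$ be computed by an exponential network. Let $N_0$ be such a network with the fewest gates, say $m_0$.*

*(i) $\mathcal S(N_0)=\mathcal P(f)$. Hence a score is identifiable from $f$ iff it lies in $\mathcal P(f)$, and a label is identifiable iff it is the sign of an element of $\mathcal P(f)$.*

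*(ii) In every exponential network computing $f$, each profile of $N_0$ is a constant plus a rational combination of that network's profiles. The profile vectors of any two such networks with $m_0$ gates differ by an element of $\mathbb R^{m_0}\rtimes\mathrm{GL}(m_0,\mathbb Q)$.*

A calibration list producing a given score certifies that the score is identifiable. The theorem shows that, for exponential networks, such a certificate exists whenever the conclusion is true. The single network $N_0$ witnesses all failures.

## 5 TRANSFORMER DECODERS

Fix $d\geq3$, a context length $T\geq2$, and $L\geq1$ blocks. Put $\nu(h)=h/\sqrt{\varepsilon+\|h\|^2}$ with $\varepsilon>0$. Normalization gains and shifts are absorbed into the following weights. For LayerNorm, $\mathbb R^d$ denotes the centered hyperplane.

The initial state $(h_1,\dots,h_T)\in(\mathbb R^d)^T$ is a surjective affine function of the input. This models soft prompts with added position vectors. Each block has an attention sublayer followed by an MLP sublayer, each with its own parameters. Writing $a_t=\nu(h_t)$, they add to $h_t$ a bias and, respectively,

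$$\sum_iW_i\sum_{r\leq t}p^i_{tr}a_r,\qquad\qquad \sum_jo_j\,\ell_j(a_t)\,\sigma\big(\kappa(g_j^\top a_t+\beta_j)\big).$$

Here $(p^i_{tr})_{r\le t}$ is the softmax of $S^i_{tr}(a_t,a_r)$, where $S^i_{tr}(a,a')$ is $a^\top M^i_{tr}a'$ plus an affine function of $(a,a')$. The scalar functions $\ell_j$ are affine, and $\kappa(z)=\kappa_1z+\kappa_3z^3$ with $\kappa_1>0$ and $\kappa_3\geq0$. The output is $U\nu(h_t)$ plus a bias, at every position $t$. This includes GPT-2, and LLaMA with rotary positions, grouped queries, and SwiGLU.

The gate inputs are the logit differences $S^i_{tr}-S^i_{tt}$ for $r<t$ and the values $\kappa(g_j^\top a_t+\beta_j)$.

**Definition 6 (Nondegenerate decoder).** *A decoder is nondegenerate if $U$ is injective and the following conditions hold in each sublayer.*

*(a) In an MLP sublayer, all $o_j$, $\ell_j$, and $g_j$ are nonzero. The $g_j$ span $\mathbb R^d$ and are pairwise distinct up to sign.*

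*(b) An attention sublayer has at least one head, and all $W_i$ are nonzero. For each $r<t$, the matrices $M^i_{tr}$ are nonzero and pairwise distinct up to sign.*

These are finitely many conditions on the stored weights, so they can be checked for a particular checkpoint. We say that a gate network has $D$ *layers* if its gates are partitioned into $D$ ordered groups, with each $\phi_j$ depending only on $x$ and on earlier groups.

**Theorem 3 (All gate scores of a decoder are identifiable).** *Let $N$ be a nondegenerate decoder with $L$ blocks.*

*(i) $\mathcal S(N)=\mathcal P(f_N)$. Every affine score of its gate inputs is therefore a gradient-probe score plus a constant, and Corollary 2 transports it to every equivalent gate network.*

*(ii) If an equivalent gate network $N'$ has $D'$ layers, then $D'\geq2L$. Every gate input in sublayer $k$ of $N$ is an affine function of the gate inputs in the first $k+D'-2L$ layers of $N'$.*

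For SiLU and SwiGLU, $\kappa$ is linear, so condition (a) makes $\nu(h_t)$ at each MLP input an affine function of gate inputs. Since $\operatorname{sign}(w^\top h_t)=\operatorname{sign}(w^\top\nu(h_t))$, every homogeneous sign-probe label at these sites is identifiable. For GPT-2, the same normalized state is recovered from identifiable scores by applying $\kappa^{-1}$ coordinatewise and then an affine map.

## 6 FINITE CALIBRATION AND HARD TOKENS

For a competitor of bounded size, agreement on an open set can be replaced by a finite test. Fix a gate network $N$. Let $N_\theta$, $\theta\in\mathbb R^p$, be gate networks with a fixed list of gate types and wiring that is jointly analytic in $\theta$ and its arguments. Draw $x_1,\dots,x_{p+1}$ independently from a distribution with a density, and put

$$e(\theta)=\max_i\|f_{N_\theta}(x_i)-f_N(x_i)\|.$$

**Theorem 4 (Finite and approximate agreement).** *Almost surely, $e(\theta)=0$ implies that $N_\theta$ is equivalent to $N$, and for every $R>0$ there are $C,\gamma>0$ with the following property. Whenever $\|\theta\|,\|x\|\leq R$,*

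$$\|f^{\mathcal I}_{N_\theta}(x)-f^{\mathcal I}_N(x)\|\leq C\,e(\theta)^\gamma$$

*for every rule of the form (1) with $\mu_x$ supported in the ball of radius $R$ and of total variation at most $R$. The same bound holds for the difference between the two sides of Equation 2, with $N'=N_\theta$ and $x,x',x''$ in that ball.*

The constants are not explicit. They depend on $N$, the family, the sample, and $R$. The weight bound cannot be removed. Indeed, $(e^{\delta x}-1)/\delta$ tends to the gate-free function $x$ as $\delta\to0$, but under the rule $z+u(1)-u(0)$ it tends to $x+1$.

Token frequencies supply continuous variables even when inputs are discrete. Call a decoder of the form in Section 5 *position-free* if the functions $S^i_{tr}$ do not depend on $t,r$, and its initial state at position $t$ is the embedding of a token $s_t$ from a finite vocabulary. It accepts strings of any length.

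Suppose the token frequencies of a sequence converge to a strictly positive vector $\pi$. At late positions, each gate input then approaches a value $u(\pi)$. This value depends only on $\pi$, on the neuron or head, and on the one or two tokens involved (Appendix E). Fix strictly positive frequency vectors $\pi_+,\pi_-$ and a strength $\tau$. Steer every gate by adding its own $\tau(u(\pi_+)-u(\pi_-))$.

**Corollary 3 (Hard tokens).** *Suppose two position-free decoders, with arbitrary widths, depths, and embedding tables, have the same outputs on all token strings. Then the difference of their steered outputs tends to zero along every token sequence with strictly positive limiting frequencies.*

## 7 CONCLUSION

For gate networks on continuous inputs, behavior determines the outcome of the affine gatewise rules in Equation 1, and of no other continuous rule that is not idle. For exponential networks, the derivatives of these interventions give exactly the identifiable probe scores. In a nondegenerate decoder these include all affine scores of the gate inputs. The results do not cover ReLU or softplus units, or agreement only on hard-token strings of bounded length. We do not claim the converse in Theorem 2 for erf gates. Explicit constants in Theorem 4 remain open.

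## REFERENCES

Anonymous. Representation symmetries and architectural constraints on probe identifiability. Under review at ICLR, 2027.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555, 1994.

J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, 42:879–890, 2010.

P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

S. H. Lee and R. Kondor. Deep minds and shallow probes. arXiv:2605.11448, 2026.

N. Nanda. Attribution patching: Activation patching at industrial scale. Online article, 2023.

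N. Rimsky, N. Gabrieli, J. Schulz, M. Tong, E. Hubinger, and A. Turner. Steering Llama 2 via contrastive activation addition. In *ACL*, 2024.

R. Risch. Algebraic properties of the elementary functions of analysis. *American Journal of Mathematics*, 101:743–759, 1979.

G. Roeder, L. Metz, and D. Kingma. On linear identifiability of learned representations. In *ICML*, 2021.

M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65:485–492, 1976.

E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

M. Sundararajan, A. Taly, and Q. Yan. Axiomatic attribution for deep networks. In *ICML*, 2017.

J. Vig et al. Investigating gender bias in language models using causal mediation analysis. In *NeurIPS*, 2020.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

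K. Wang, A. Variengien, A. Conmy, B. Shlegeris, and J. Steinhardt. Interpretability in the wild: A circuit for indirect object identification in GPT-2 small. In *ICLR*, 2023.

## A ALGEBRAIC INDEPENDENCE OF GATE OUTPUTS

Call a network *reduced* if both of the following hold:

- The profiles of its exponential gates are $\mathbb Q$-linearly independent modulo constants.
- The profiles of its erf gates are nonconstant and pairwise distinct up to sign.

**Lemma 1.** *In a reduced network, the functions $x_1,\dots,x_n,y_1,\dots,y_m$ are algebraically independent over $\mathbb R$. Consequently, a Nash function $\psi$ on the wiring domain with $\psi(x,y(x))\equiv0$ is identically zero.*

For exponential networks this follows from Ax's theorem. We adapt its proof to include erf.

*Proof.* Let $\mathcal M$ be the fraction field of the real-analytic functions on $\mathbb R^n$, and let $\Omega$ be its space of Kähler differentials over $\mathbb R$. An element is algebraic over the field generated over $\mathbb R$ by some others iff its differential lies in the $\mathcal M$-span of theirs. We also use Rosenlicht (1976, Proposition 4): if real numbers $c_l$ are $\mathbb Q$-independent and $\sum_lc_l\,dz_l/z_l+dv=0$ in $\Omega$, then every $z_l$ is algebraic over $\mathbb R$, hence constant.

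The derivation $D_i=\partial/\partial x_i$ acts on $\Omega$ by $\mathcal L_i(a\,db)=(D_ia)\,db+a\,d(D_ib)$. Call a form *flat* if every $\mathcal L_i$ kills it and it pairs to zero with every $D_i$. Flat forms that are dependent over $\mathcal M$ are dependent over $\mathbb R$. To see this, take a shortest relation, normalize one coefficient to $1$, and apply each $\mathcal L_i$.

For analytic $u$ and $v$, put $E(v)=\int_0^ve^{-s^2}ds$ and

$$\omega(u)=e^{-u}d(e^u)-du,\qquad \xi(v)=dE(v)-e^{-v^2}dv-E(v)\,\omega(-v^2).$$

The form $\omega(u)$ is closed, flat, $\mathbb Q$-linear in $u$, and zero for constant $u$. Direct calculation gives

$$\mathcal L_i\big(dE(v)-e^{-v^2}dv\big)=e^{-v^2}(D_iv)\,\omega(-v^2),\qquad d\xi(v)=\omega(-v^2)\wedge\xi(v).$$

The first identity and the chain rule show that $\xi(v)$ is flat.

*Step 1. If $w_1,\dots,w_r$ are $\mathbb Q$-independent modulo constants, then the $\omega(w_i)$ are $\mathcal M$-independent.* It suffices to consider a real relation $\sum_ia_i\omega(w_i)=0$. Write $a_i=\sum_ln_{il}c_l$ with integers $n_{il}$ and $\mathbb Q$-independent $c_l$. Rosenlicht's proposition makes each $\exp(\sum_in_{il}w_i)$ constant. Hence all $n_{il}$ vanish.

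*Step 2. Adding the erf gates.* Let $v_1,\dots,v_p$ be the erf profiles. Extend the exponential profiles, using some of the $v_j^2$, to a list $w_1,\dots,w_r$ that is $\mathbb Q$-independent and spans every $v_j^2$, both modulo constants. Put $\xi_j=\xi(v_j)$ and $\varpi_j=\omega(-v_j^2)$. We claim that the $\omega(w_i)$ and $\xi_j$ are together $\mathcal M$-independent.

Otherwise there is a relation $\sum_{j\in H}c_j\xi_j=\alpha$, with $H$ nonempty, the $c_j$ real and nonzero, and $\alpha$ in the real span of the $\omega(w_i)$. Choose $H$ minimal, and say $1\in H$. Then the $\omega(w_i)$ and the $\xi_j$ with $j\in H\setminus\{1\}$ are $\mathcal M$-independent. Exterior differentiation gives

$$0=\sum_{j\in H}c_j\varpi_j\wedge\xi_j=\varpi_1\wedge\alpha+\sum_{j\in H\setminus\{1\}}c_j(\varpi_j-\varpi_1)\wedge\xi_j.$$

All $\varpi_j$ lie in the span of the $\omega(w_i)$. Independence therefore forces $\varpi_j=\varpi_1$ for $j\in H$, and $\varpi_1\wedge\alpha=0$.

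By Step 1, $\varpi_1\neq0$, so $\alpha\in\mathcal M\varpi_1$. Step 1 also gives $v_j^2=w+a_j$ for $j\in H$, where $w=v_1^2$ and the $a_j$ are constants. These constants are distinct because the network is reduced. The relation now places $d\sum_{j\in H}c_jE(v_j)$ in the span of $dw$ and $d(e^w)$. Hence this sum is algebraic over $\mathbb R(w,e^w)$.

Restrict to a ball on which no $v_j$ vanishes. On an interval of values of $w$, we find that

$$\sum_{j\in H}\pm c_jE\big(\sqrt{s+a_j}\big)$$

is algebraic over $\mathbb C(s,e^s)$. The function $E(\sqrt\zeta)$ is $\sqrt\zeta$ times an entire function. Continuation around a loop that winds once around $-a_1=0$, and around no other $-a_j$, reverses only the first term. It also preserves algebraicity over $\mathbb C(s,e^s)$. Subtracting, $E(\sqrt s)$ is algebraic over this field. This contradicts Liouville's theorem that the error function is not elementary, and proves the claim.

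*Step 3. Counting differentials.* We prove the lemma by induction on $m$; the case $m=0$ is immediate. By induction, $x,y_1,\dots,y_{m-1}$ are algebraically independent. The polynomial equation of each $\phi_j$ therefore stays nontrivial after substitution. So every profile is algebraic over

$$\mathbb R\big(x,e^{w_1},\dots,e^{w_r},E(v_1),\dots,E(v_p)\big),$$

and so is every $e^{-v_j^2}$. The $n+r+p$ forms $dx_l,\omega(w_i),\xi_j$ thus lie in the span of the differentials of these $n+r+p$ generators. The forms are independent: pairing a relation with the $D_l$ eliminates its $dx_l$ terms, and Step 2 eliminates the rest. Hence the generators are algebraically independent. Up to constant factors, they include $x$ and all gate outputs.

Finally, a nonzero Nash function vanishing at all $(x,y(x))$ would give a nonzero polynomial vanishing there. □

## B PROOFS FOR INTERVENTIONS

### B.1 Sufficiency

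*Proof of Theorem 1(i).* Fix $x_0$. We show by induction on the number of gates that, for every network and every Nash function $\psi$,

$$\psi(x,y(x))\equiv0\quad\Longrightarrow\quad\psi(x_0,\tilde y)=0,\tag{4}$$

where $\tilde y$ is the intervened pass at $x_0$. If the network is reduced, Lemma 1 gives $\psi=0$.

Otherwise let $j$ be least such that the first $j$ gates are not reduced. Then $u_j=c+\sum_{i<j}q_iu_i$ with rational $q_i$, in one of three ways:

- Gate $j$ is exponential, and only exponential gates occur in the sum.
- Gate $j$ is an erf gate and $u_j=c$.
- Gate $j$ is an erf gate and $u_j=\pm u_i$ for an earlier erf gate $i$.

By Lemma 1 for the first $j-1$ gates, $\phi_j=c+\sum_iq_i\phi_i$ holds as an identity of wiring maps. It therefore holds in the intervened pass, so

$$(u_j,z_j)=(c,c)+\sum_iq_i(u_i,z_i),\qquad \mathcal I_{x_0}(u_j,z_j)=c+\sum_iq_i\,\mathcal I_{x_0}(u_i,z_i).$$

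Thus the output of gate $j$ is the same Nash function of earlier outputs in the ordinary and intervened passes. In the three cases this function is $e^c\prod_iy_i^{q_i}$, $\operatorname{erf}(c)$, or $\pm y_i$, and it takes values in the range of $\rho_j$. Substitute it into the later wiring maps and into $\psi$, and delete gate $j$. The remaining profiles and both passes are unchanged. The induction hypothesis proves (4).

Given equivalent $N$ and $N'$, run them side by side as one network. Apply (4) to each coordinate of $\phi-\phi'$. □

### B.2 The continuous classification

*Proof of Theorem 1(ii).* The preceding argument treats each input separately. It applies wherever (1) holds, and an idle rule changes nothing. This proves sufficiency.

Conversely, let $\mathcal I$ be invariant and fix $x$. Let $\mathcal U$ be the real vector space of scalar functions computed by gate networks. For $u\in\mathcal U$, the intervened output $u^{\mathcal I}(x)$ is independent of the network used. It is linear in $u$, as one sees by running networks side by side. Hence

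$$\Gamma=\{(u,u^{\mathcal I}(x)):u\in\mathcal U\}$$

is a linear subspace of $C(\mathbb R^n)\times\mathbb R$.

Append one exponential gate to a network computing $u$. Its intervened output is $\exp\mathcal I_x(u,u^{\mathcal I}(x))$. Comparing the networks $e^{u+v}$ and $e^ue^v$ shows that $\mathcal I_x$ is additive on $\Gamma$. Comparing a gate with constant input $c$ to the gate-free constant $e^c$ gives $\mathcal I_x(c,c)=c$.

Polynomials need no gates and are dense in $C(\mathbb R^n)$. The closure of $\Gamma$ therefore contains the closed hyperplane $\{(u,u(x)):u\in C(\mathbb R^n)\}$.

If $\Gamma$ lies in this hyperplane, then $(e^u)^{\mathcal I}(x)=e^{u(x)}$ for all $u\in\mathcal U$. So $\mathcal I_x(u,u(x))=u(x)$ on $\mathcal U$, and by continuity the rule is idle at $x$.

Otherwise $\Gamma$ is dense. By continuity, $\mathcal I_x$ is then additive everywhere, hence real-linear. The Riesz representation theorem identifies the continuous linear functionals on $C(\mathbb R^n)$ with compactly supported finite signed measures. This gives (1), with the normalization following from $\mathcal I_x(1,1)=1$. □

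### B.3 The corollaries

*Proof of Corollary 1.* Choose a maximal subfamily $(u_j)_{j\in H}$ that is $\mathbb Q$-independent modulo constants. Extend it to a $\mathbb Q$-basis of $C(\mathbb R^n)/\mathbb R$. Let $\lambda_b$ be the $\mathbb Q$-linear functional sending $u_j$ to $b_j$ for $j\in H$ and all other basis elements to zero. For $b\in B_N$ we have $\lambda_b(u_j)=b_j$ for every $j$. Also $\lambda_b(u'_i)=(Ab)_i$, where $A$ records rational coordinates in this basis and does not depend on $b$. Apply Theorem 1(i) to the rule $z+\lambda_b(u)$. □

*Proof of Corollary 2.* Apply Theorem 1(i) to $z+t(u(x')-u(x''))$ and differentiate at $t=0$. □

## C THE EXACT PROBE CRITERION

**Lemma 2.** *Let $N$ have the fewest gates among exponential networks computing $f$. If $c\in\mathbb R^m$ and $J_N(x)c=0$ for all $x$, then $c=0$.*

*Proof.* The deletion step in Appendix B.1 shows that $N$ is reduced. Suppose that $c\neq0$. We construct a smaller network.

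In the pass with offsets $b$, write $s_j=\log y_j=\phi_j(x,y_1,\dots,y_{j-1})+b_j$. The triangular map $(x,b)\mapsto(x,y)$ is an analytic diffeomorphism onto $\mathbb R^n\times(0,\infty)^m$. Let $\partial_c$ denote differentiation with respect to $b$ in direction $c$. The recursion

$$\partial_cy_j=y_j\Big(c_j+\sum_{i<j}\frac{\partial\phi_j}{\partial y_i}\,\partial_cy_i\Big)$$

shows that $\partial_cF_N$ is a Nash function of $(x,y)$. It vanishes at $b=0$, so Lemma 1 gives $\partial_cF_N\equiv0$ for all $(x,b)$.

Let $\Lambda=\{q\in\mathbb Q^m:\partial_c(q^\top s)\equiv0\}$. Let $H$ be the set of indices that occur as the last nonzero coordinate of a vector in $\Lambda$. For $j\in H$, choose such a vector $q^j$ with $j$th coordinate $1$. These vectors form a basis of $\Lambda$. For $j\notin H$, let $q^j$ be the $j$th coordinate vector.

The matrix $Q$ with rows $q^j$ is rational and lower unitriangular. Replace $u,s,b,c$ by their images under $Q$. The old and new gate outputs are triangular monomial functions of one another, with rational exponents. These functions are Nash on the positive orthant, so we again have an exponential network with $m$ gates computing $f$. We may therefore assume that $\Lambda$ is spanned by the coordinate vectors indexed by $H$.

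For each nonzero rational $q$ supported outside $H$, the analytic function $\partial_c(q^\top s)$ is nonzero. Almost every $(x,b)$ avoids the zeros of all these countably many functions. Fix such a point and consider the offsets $b+tc$, $t\in\mathbb R$.

Along this line, the outputs $y_H=(y_j)_{j\in H}$ are constant. The functions $t\mapsto s_j$, $j\notin H$, are $\mathbb Q$-independent modulo constants. They are the profiles of a reduced exponential network with scalar input $t$. Its wiring is $\phi_j+b_j+tc_j$, with $x$ and $y_H$ frozen.

The following Nash functions of $t$ and $(y_i)_{i\notin H}$ vanish along every pass of that network:

$$\phi(x,y)-F_N(x,b),\qquad\qquad \phi_j(x,y)+b_j+tc_j-s_j(x,b)\quad(j\in H).$$

By Lemma 1 they vanish identically. Hence $c_j=0$ for $j\in H$. Moreover, at the frozen value of $(x,y_H)$, neither $\phi$ nor any $\phi_j$ with $j\in H$ depends on the outputs outside $H$. These frozen values are dense, so this holds everywhere by continuity.

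All gates outside $H$ can therefore be deleted without changing $f$. There is at least one, because $c\neq0$ vanishes on $H$. This contradicts minimality. □

*Proof of Theorem 2.* By Lemma 2, the rows of the matrices $J_{N_0}(x)$ span $\mathbb R^{m_0}$ as $x$ varies. Every probe vector in $N_0$ is thus a gradient probe, and $\mathcal S(N_0)=\mathcal P(f)$. Together with (3), this proves (i).

For (ii), let $u^0$ be the profile vector of $N_0$, and let $N'$ be an equivalent exponential network. Suppose $u^0_j$ is outside the $\mathbb Q$-span of the real constants and the profiles of $N'$. Choose a $\mathbb Q$-linear functional $\lambda$ that vanishes on this span and has $\lambda(u^0_j)=1$. The rule $z+t\lambda(u)$ leaves $N'$ unchanged. By Theorem 1(i), the nonzero vector $c=(\lambda(u^0_i))_i$ satisfies $J_{N_0}(x)c\equiv0$. This contradicts Lemma 2.

Thus $u^0=Au'+\text{const}$ with $A$ rational. The rows of $A$ are independent because $N_0$ is reduced. If $N'$ has $m_0$ gates, then $A$ is invertible. □

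## D PROOFS FOR DECODERS

### D.1 Independence on the sphere

**Lemma 3.** *Let $d\geq3$, and let finitely many $g_j\in\mathbb R^d$ be nonzero and pairwise distinct up to sign. Let $\beta_j$ be real numbers, $P_j$ polynomials, and $\kappa$ as in Section 5. If*

$$\sum_jP_j(e)\,\sigma'\big(\kappa(g_j^\top e+\beta_j)\big)=0$$

*for every unit vector $e$, then every $P_j$ vanishes on the unit sphere.*

*Proof.* Discard the $P_j$ that vanish on the sphere, and suppose some remain. For an orthonormal pair $(e_1,e_2)$, put $\gamma_j=g_j^\top(e_1-\mathrm ie_2)/2$.

Such pairs form a connected analytic manifold, and the vectors $e_1-\mathrm ie_2$ span $\mathbb C^d$. For $j\neq l$ and $\zeta^6=1$, the vector $g_j-\zeta g_l$ is nonzero. We can therefore choose a pair at which all $P_j(e_1)$, $\gamma_j$, and $\gamma_j-\zeta\gamma_l$ are nonzero. With $\delta=\deg\kappa\in\{1,3\}$, the numbers $\gamma_j^\delta$ are then nonzero and distinct up to sign.

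Set $e(z)=\frac{z+z^{-1}}2e_1+\frac{z-z^{-1}}{2\mathrm i}e_2$, so that $g_j^\top e(z)=\gamma_jz+\bar\gamma_jz^{-1}$. The assumed identity extends from $|z|=1$ to a meromorphic identity on $\mathbb C\setminus\{0\}$. Each $P_j(e(z))$ is a nonzero Laurent polynomial.

Choose $\vartheta$ so that the numbers $A_j=\kappa_\delta|\operatorname{Re}(\gamma_j^\delta e^{\mathrm i\delta\vartheta})|$ are positive and distinct. We have $\sigma'(s)=1/(e^s+2+e^{-s})$, so $|\sigma'(s)|\sim e^{-|\operatorname{Re}s|}$ as $|\operatorname{Re}s|\to\infty$. Along $z=\tau e^{\mathrm i\vartheta}$, the $j$th term has modulus $\exp(-A_j\tau^\delta+o(\tau^\delta))$ as $\tau\to\infty$. The term with the least $A_j$ dominates the sum, a contradiction. □

### D.2 Each sublayer is visible to the next

Put $D=2L$. For $k\leq D$, the *level-$k$ functions* are the gate inputs of sublayer $k$. The level-$(D+1)$ functions are the output coordinates.

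**Lemma 4.** *In a nondegenerate decoder, let $c$ be a vector of offsets for the gates of sublayer $k\le D$. If every level-$(k+1)$ function has zero derivative in direction $c$, at zero offset and for all inputs, then $c=0$.*

*Proof.* Each sublayer is the identity plus a bounded continuous map, so it is surjective by Brouwer's fixed-point theorem. The state $h$ entering sublayer $k$ therefore ranges over all of $(\mathbb R^d)^T$. Let $h'$ be the outgoing state, and let $\eta_t$ be the derivative of $h'_t$ in direction $c$. The derivative of $a'_t=\nu(h'_t)$ is

$$\chi_t=(\varepsilon+\|h'_t\|^2)^{-1/2}\,(I-a'_ta_t'^\top)\,\eta_t.\tag{5}$$

The matrix here is invertible because $\|a'_t\|<1$.

*Attention sublayers.* The next sublayer has $\kappa'>0$ and spanning vectors $g_j$. The hypothesis thus gives $\chi_t=0$, so $\eta_t=0$. Fix $t\ge2$. Let $c^i_q$ be the offset of the gate $S^i_{tq}-S^i_{tt}$, and set $c^i_t=0$. Then

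$$\eta_t=\sum_iW_i\sum_{q\leq t}c^i_q\,p^i_{tq}\Big(a_q-\sum_{q'\le t}p^i_{tq'}a_{q'}\Big)=0.$$

This holds for all $a_q$ in the open unit ball, and by analyticity for all $a_q\in\mathbb R^d$.

Fix $r<t$. Set $a_q=a$ for $q\neq r$ and $a_r=a+e$. Then $p^i_{tr}=\sigma(\hat g_i^\top e+\hat\beta_i)$, where $\hat g_i$ is $(M^i_{tr})^\top a$ plus a constant vector and $\hat\beta_i$ is independent of $e$. By condition (b), we may choose $a$ so that the $\hat g_i$ are nonzero and distinct up to sign. The weights $\pi^i_q=p^i_{tq}/(1-p^i_{tr})$, $q\neq r$, are positive, sum to one, and do not depend on $e$. The identity becomes

$$\sum_i\Big(c^i_r-\sum_{q\neq r}\pi^i_qc^i_q\Big)\,W_ie\;\sigma'(\hat g_i^\top e+\hat\beta_i)=0.$$

Apply Lemma 3 to each coordinate, with $\kappa(z)=z$. Since $W_i\neq0$, we obtain $c^i_r=\sum_{q\neq r}\pi^i_qc^i_q$. For a given head, choose $r<t$ maximizing $|c^i_r|$. As $c^i_t=0$, we get $|c^i_r|\leq(1-\pi^i_t)|c^i_r|$. Hence all offsets vanish.

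*MLP sublayers.* Now

$$\eta_t=\sum_jc_{jt}\,o_j\,\ell_j(a_t)\,\sigma'\big(\kappa(g_j^\top a_t+\beta_j)\big),$$

and $a'_t,\chi_t$ depend only on $h_t$. If $h_t\to\infty$ along the ray through a unit vector $e$, then $a_t\to e$, $a'_t\to e$, and $\chi_t\to0$.

We claim that for each position $t$ there is a nonzero vector $v$ with $v^\top\chi_t\equiv0$. If $k=D$, this follows from $U\chi_t=0$. Otherwise take a head of the next sublayer and positions $r<t$. Write its logit as $a^\top Ma'+\alpha^\top a+\alpha'^\top a'+\text{const}$. The hypothesis gives

$$\chi_t^\top(Ma'_r+\alpha)+(M^\top a'_t+\alpha')^\top\chi_r=\psi(h_t).$$

Here $\psi(h_t)=O(\|\chi_t\|)$ is the derivative of the diagonal logit $S_{tt}$. Sending $h_r$ to infinity along $e$ and along $-e$, and subtracting, gives $\chi_t^\top Me=0$. Doing the same with $h_t$ gives $e^\top M\chi_r=0$. Since $M\neq0$ and every position belongs to a pair $r<t$, the claim follows.

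Multiply (5) by $v^\top$, remove the positive scalar factor, and send $h_t$ to infinity along $e$. For all unit vectors $e$ we obtain

$$\sum_jc_{jt}\big[v^\top o_j-(v^\top e)(o_j^\top e)\big]\,\ell_j(e)\,\sigma'\big(\kappa(g_j^\top e+\beta_j)\big)=0.$$

The bracket is not identically zero on the sphere. If $v^\top o_j\neq0$, take $e\perp v$; otherwise it is a product of two nonzero linear forms. The nonzero affine function $\ell_j$ is not identically zero on the sphere either. By analyticity, neither is their product. Lemma 3 gives $c_{jt}=0$. □

### D.3 Induction over sublayers

*Proof of Theorem 3.* For a finite-dimensional space $V$ of functions computed by gate networks, put $\mathcal P(V)=\sum_{s\in V}\mathcal P(s)$. The expression in Equation 2 is linear in the output function. Thus $\mathcal P(V)$ equals $\mathcal P$ of the vector-valued function formed by any basis of $V$, and $\mathcal P(s+s')\subseteq\mathcal P(s)+\mathcal P(s')$.

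If $V$ is computed by an exponential network, then

$$\mathcal P(\mathcal P(V))\subseteq\mathcal P(V).\tag{6}$$

Indeed, Theorem 2 gives an exponential network $N_0$ with $\mathcal S(N_0)=\mathcal P(V)$. Every function in $\mathcal S(N_0)$ is computed by the gates of $N_0$ with a different output map. So (3) gives (6).

Let $G_k$ be the span of the constants and all functions of level at most $k$. Let $V_{D+1}$ be the span of the constants and the output coordinates, and put $V_k=\mathcal P(V_{k+1})$ for $k=D,\dots,0$. Functions in $G_k$ are computed by the first $k-1$ sublayers, so $\mathcal P(G_k)\subseteq G_{k-1}$. In particular $V_k\subseteq G_k$.

We show by downward induction that

$$G_k\subseteq V_k+G_{k-1}\qquad(1\leq k\leq D+1).\tag{7}$$

The case $k=D+1$ is immediate. Assume (7) for $k+1$, and let $s$ be a level-$(k+1)$ function. Then $s\in V_{k+1}+G_k$, so $\mathcal P(s)\subseteq V_k+G_{k-1}$. Compute $s$ with the first $k$ sublayers. Its gradient probe at any input $x$ gives

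$$\sum_{j\text{ in sublayer }k}\frac{\partial s}{\partial b_j}(x,0)\;u_j\ \in\ \mathcal P(s)+G_{k-1}\ \subseteq\ V_k+G_{k-1}.$$

By Lemma 4, these coefficient vectors span the whole coordinate space of sublayer $k$ as $s$ and $x$ vary. This proves (7).

By (6), $V_{k-1}\subseteq V_k$ for $k\leq D$. Starting from $V_0=G_0=\mathbb R$, upward induction in (7) gives $V_k=G_k$ for every $k\leq D$. The case $k=D$ is (i).

For (ii), let $G'_k$ be the span of the constants and the profiles in the first $k$ layers of $N'$, with $G'_k=\mathbb R$ for $k\leq0$. By (3), $V_D\subseteq G'_{D'}$ and $\mathcal P(G'_k)\subseteq G'_{k-1}$. Iterating gives $G_k=V_k\subseteq G'_{k+D'-D}$. By condition (b), $G_1$ contains a nonconstant function. Hence $D'\geq D$. □

## E PROOFS FOR FINITE CALIBRATION AND HARD TOKENS

*Proof of Theorem 4.* The first assertion uses the dimension argument of Sontag (2002). Let $B$ be the open set of $\theta$ with $f_{N_\theta}\not\equiv f_N$. We claim that, almost surely, the parameters in $B$ matching the first $i$ samples are covered by countably many connected analytic submanifolds of $B$ of dimension at most $p-i$.

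This holds for $i=0$. Given the cover at stage $i$, choose one parameter in each submanifold. Almost surely, the next sample distinguishes all the chosen parameters from $N$. The next matching equation is then a nontrivial analytic equation on each submanifold. Its solutions are covered by countably many submanifolds of lower dimension. After $p+1$ samples the cover is empty.

For the estimate, let $m$ and $m'$ be the two gate counts. A rule of the form (1) acts on the two networks only through the integrals of $1$ and their profiles. By Carathéodory's theorem, we may replace $\mu_x$ by a measure with at most $m+m'+2$ atoms in the same ball and no greater total variation. The difference of the intervened outputs is analytic in $\theta$, $x$, and the locations and weights of these atoms.

Let $\Delta(\theta)$ be the maximum norm of this difference over all these variables except $\theta$. They range over a compact semialgebraic set, so $\Delta$ is continuous and subanalytic on $\|\theta\|\leq R$. The same is true of $e$. By the first assertion and Theorem 1, $\Delta$ vanishes wherever $e$ does. For continuous subanalytic functions on a compact subanalytic set, this inclusion of zero sets implies $\Delta\leq Ce^\gamma$ for some $C,\gamma>0$. This is the Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4).

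The argument for Equation 2 is identical, using Corollary 2. Since $e$ is bounded on the ball, one pair of constants serves for both estimates. □

*Proof of Corollary 3.* For a position-free decoder, form a network with input $\pi$ and one state $H_s$ for each token $s$. Initialize $H_s$ to the embedding of $s$, and apply the MLP sublayers and readout to each state. In an attention head, give token $s'$ a weight proportional to

$$\pi_{s'}\exp\big(S(\nu(H_s),\nu(H_{s'}))-S(\nu(H_s),\nu(H_s))\big).$$

The Nash map $\pi_s=(1+x_s^2)/\sum_{s'}(1+x_{s'}^2)$ is onto the open simplex. Composing with it gives an exponential network in the sense of Definition 1. Its gates are indexed by a neuron and a token, or by a head and two tokens.

Fix offsets for these gates, with offset zero on attention gates whose two tokens coincide. Give every gate of the decoder the offset belonging to its tokens. Consider a sequence $s_1,s_2,\dots$ with limiting frequencies $\pi$. We claim that $h_t-H_{s_t}\to0$ after each sublayer.

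This holds initially, and continuity preserves it through an MLP sublayer. In an attention head, divide the numerator and denominator by $t$. Each becomes a Cesàro mean of bounded terms that approach a function of $(s_t,s_r)$ as $r,t\to\infty$. These means approach the corresponding $\pi$-weighted sums, and the denominator stays bounded away from zero. This proves the claim.

With zero offsets, the claim identifies the limits $u(\pi)$ of Section 6 with the profiles of the limiting network. Every $\pi$ in the open simplex is the limiting frequency vector of some sequence, in which every token occurs infinitely often. Two decoders that agree on all strings therefore have equivalent limiting networks.

By Theorem 1, these networks still agree after steering by $\tau(u(\pi_+)-u(\pi_-))$. These offsets vanish on attention gates whose tokens coincide, since such gates have zero profile. Applying the claim to the two steered decoders completes the proof. □
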